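# When the Euler characteristic finds the global minimum of a high-dimensional Gaussian random field

Claude

*Autonomous unpublished manuscript*

## Abstract

The global minimum of a Gaussian loss landscape is often estimated from the expected Euler characteristic of its excursion sets, although the theorems behind this heuristic keep the dimension fixed. We study its validity on compact convex domains as the dimension $N$ grows. For smooth isotropic kernels that are valid in all dimensions and decay faster than $1/\log$, we prove an error bound that is uniform over all such domains, at depths $u$ exceeding a large multiple of $\sqrt N$. Balls show that the resulting range of validity is sharp. For the squared exponential kernel, uniform validity begins at $u^2/N=\log\log N+\log\log\log N+1+o(1)$. Beyond this depth we obtain a Gumbel law and a formula for the expected minimum with error $o(1/u)$. For the same kernel and $u\sim a\sqrt N$ with $a>2$, we decide domain by domain, apart from borderline cases, whether the tail approximation is asymptotically exact or exponentially wrong. The criterion is an inequality for the entropy of an explicit log-concave measure.

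## 1 Introduction

Gaussian random fields (GRFs) are a common toy model for the loss functions of deep learning [1]. To judge an optimiser on such a landscape, one needs the depth of the global minimum. Chouza, Roberts and Zohren [2] noted that no formula for it is available on multidimensional domains. They estimated it by the level at which the expected Euler characteristic of the excursion set falls to $1/2$, and applied the estimate in dimension 500. In this paper we ask when such an estimate can be trusted.

Let $\phi$ be a centred isotropic GRF on $\mathbb R^N$ with unit variance, and let $K$ be compact and convex. By symmetry we work with $M=\max_K\phi$, which has the law of $-\min_K\phi$. The expected Euler characteristic $\Psi(u)$ of $\{x\in K:\phi(x)\ge u\}$ is known in closed form [3]. Combined with Poisson clumping [4], the heuristic reads

$$\mathbb P(M\ge u)\approx 1-e^{-\Psi(u)}. \tag{1}$$

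For a fixed domain and $u\to\infty$, this was justified by Piterbarg [5], Taylor, Takemura and Adler [6], and Azaïs and Wschebor [7]. On growing domains of fixed dimension, Poisson limits go back to Berman's logarithmic decay condition [8]; see [5, 9] and the recent work [10]. In growing dimension, existing results concern special geometries. They include the mean Euler characteristic [11] and ground state [12] of spherical spin glasses, the extremal process of the pure spherical model [13], and free energies of isotropic fields on balls and product sets [14, 15]. We know of no earlier result on (1) that is uniform in both the dimension and the convex domain.

After collecting the necessary formulas in Section 2, we present the results in Section 3. Sections 3.1 and 3.2 treat the kernels satisfying assumption (K) below, at levels $u\ge a_0\sqrt N$ with $a_0$ a large constant. There the worst-case error of (1) is governed by $u^2$ times the correlation between two typical points of the ball whose predicted maximum is $u$. Sections 3.3 and 3.4 treat the squared exponential kernel at levels $u\sim a\sqrt N$, $a>2$, and give an entropy criterion for each individual domain. Section 4 works out explicit consequences.

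Several ideas are borrowed. We start from the Rice formula of [7]. Coupling a field with its version conditioned at a point comes from the Stein–Chen method [16]. Applying Guerra's interpolation [17] on shells around a planted critical point follows the treatment of the sphere by Huang and Sellke [18]. The new element is that Hadwiger's log-concave measure [19] describes the location and gradient of a high critical point closely enough for rearrangement and entropy methods to apply to every convex domain.

## 2 Gaussian random fields and the Euler characteristic

We write $\mathbb E\phi(x)\phi(x+y)=k(\rho)$ with $\rho=|y|^2/2$, and assume

**(K)** $k(\rho)=\mathbb E e^{-\Lambda\rho}$ for a random variable $\Lambda>0$ with $\mathbb E\Lambda=1$ and $\mathbb E\Lambda^4<\infty$, and $k(\rho)\log\rho\to0$ as $\rho\to\infty$.

Such mixtures are the isotropic kernels valid in all dimensions, and the moment condition gives $C^3$ paths. Examples are the squared exponential kernel $k(\rho)=e^{-\rho}$ of [2], the rational quadratic kernels, and the Matérn kernels of order above 4.

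**The Euler characteristic.** Let $V_j(K)$ be the intrinsic volumes, $v_j=(2\pi)^{-j/2}V_j(K)$, $\varphi$ the standard normal density and $H_j$ the monic Hermite polynomials. Put

$$\lambda(w)=\varphi(w)\sum_{j=0}^Nv_jH_j(w),\qquad \Psi(u)=\int_u^\infty\lambda(w)\,dw,\qquad W(m)=\sum_{j=0}^Nv_jm^j .$$

For polytopes and smooth bodies, $\Psi$ is the expected Euler characteristic [3]. We use the same formula for every compact convex $K$.

The zeros of $H_j$ are symmetric and lie in $[-2\sqrt j,2\sqrt j]$. For $w>2\sqrt N$ and $j\le N$, this fact and induction on $H_{j+1}=wH_j-jH_{j-1}$ give

$$\Big(1-\frac{4N}{w^2}\Big)^{N/2}\le\frac{H_j(w)}{w^j}\le1,\qquad \frac{H_{j+1}(w)}{H_j(w)}\ge m_j:=\frac{w+\sqrt{w^2-4j}}2. \tag{2}$$

Since $H_j'=jH_{j-1}$, it follows for such $w$ and for $t\ge0$ that

$$w-\frac{2N}w\le-\frac{\lambda'(w)}{\lambda(w)}\le w,\qquad \frac{\lambda(w)}{2w}\le\Psi(w)\le\frac{2\lambda(w)}w,\qquad \Psi(w+t)\le e^{-wt/2}\Psi(w). \tag{3}$$

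**Conditioning at a point.** Let $k_n=(-1)^nk^{(n)}$ and $\kappa=\mathbb E\Lambda^2$. Extend $\phi$ to a Gaussian pair $(\phi,S)$ with matrix kernel $\mathbb E[(1,\Lambda-1)^T(1,\Lambda-1)e^{-\Lambda\rho}]$, and set $Q=\nabla^2\phi+(\phi+S)I$. Differentiating the kernel shows that $\phi,\nabla\phi,S,Q$ are independent at a given point $x$. The gradient is standard normal and $S$ has variance $\kappa-1$. The matrix $Q/\sqrt\kappa$ is GOE with unit off-diagonal variance.

Gaussian regression gives $\phi(x+y)=L_y(\phi(x),\nabla\phi(x),S,Q)+\hat\phi(y)$, where

$$L_y(w,g,S,Q)=k(\rho)w+k_1(\rho)\langle g,y\rangle+\frac{k_1(\rho)-k(\rho)}{\kappa-1}S+\frac{k_2(\rho)}{2\kappa}\langle y,Qy\rangle. \tag{4}$$

The $S$ term is absent if $\kappa=1$. The residual $\hat\phi$ is independent of the four conditioning variables, and it vanishes at $0$ together with its gradient.

**The Rice formula.** Suppose that $K$ is a polytope. Let $\mathrm{ang}(T)$ be the external angle of a face $T$, and put

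$$\mu_j=(2\pi)^{-j/2}\sum_{\dim T=j}\mathrm{ang}(T)\,\mathrm{vol}_T .$$

This measure has mass $v_j$. Given $x$ in a $j$-dimensional face $T$, let $g$ be a standard normal vector in $T^\perp$ conditioned to lie in the normal cone, independent of $S,Q,\hat\phi$. Then $|g|^2$ is $\chi^2_{N-j}$, and $\langle g,y\rangle\le0$ for all $y\in K-x$. Define

$$\tilde\phi(x+y)=L_y(w,g,S,Q)+\hat\phi(y),\qquad J=\det\big(((w+S)I-Q)|_T\big).$$

The standard determinant identity gives $\mathbb EJ=H_j(w)$ [3]. By [7, Theorem 1], the distribution function $F$ of $M$ has a density given by

$$\frac{F'(w)}{\lambda(w)}=\int\mathbb E\Big[\frac J{H_j(w)}\mathbf 1\{\max_K\tilde\phi\le w\}\Big]\nu_w(dx),\qquad \nu_w=\frac{\varphi(w)}{\lambda(w)}\sum_jH_j(w)\mu_j. \tag{5}$$

Here $w>2\sqrt N$, so $\nu_w$ is a probability measure. We have used that, on the event in the indicator, the gradient at $x$ lies in the normal cone and $J\ge0$.

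**Hadwiger's measure.** For $m>0$ let $\pi_m=W(m)^{-1}\sum_jm^j\mu_j$. Decompose $\mathbb R^N$ according to the nearest point of $mK$. This shows that, if $x\sim\pi_m$, then $\Xi=mx+g$ has the log-concave density

$$p(z)=\frac{\exp(-\frac12\operatorname{dist}(z,mK)^2)}{(2\pi)^{N/2}W(m)}. \tag{6}$$

For fixed $N$, the probabilities, expectations, intrinsic volumes and entropies in our theorems all converge when polytopes decrease to $K$. We therefore prove statements about general $K$ for polytopes only. We use Dudley's entropy bound, Gaussian concentration and the Kac–Rice formula [3] without further comment.

## 3 Theoretical results

### 3.1 The field seen from a high critical point

Define $R=R(u)$ by

$$\operatorname{vol}(B_R)\,(2\pi)^{-N/2}u^{N-1}\varphi(u)=1. \tag{7}$$

Roughly, $B_R$ is the ball whose predicted maximum is $u$. The function $R$ is increasing for $u\ge\sqrt N$. Writing $a=u/\sqrt N$, Stirling's formula gives

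$$R^2=(1+o_N(1))\,u^{2/N}e^{a^2-1}/a^2. \tag{8}$$

Fix $\varepsilon\in(0,1)$ and set

$$\Delta_\pm(u)=u^2\,k\big((1\pm\varepsilon)R(u)^2\big).$$

In Sections 3.1 and 3.2, constants depend only on $k$ and $\varepsilon$. We assume $N\ge N_0$ and $a\ge a_0$ for large constants $N_0,a_0$. In the following proof, $o(\cdot)$ refers to $a\to\infty$, uniformly in $N$ and $K$.

**Proposition 1.** *Assume (K), and let $K$ be a polytope. Then $F'(u)\le2\lambda(u)$, and hence $\mathbb P(M\ge u)\le2\Psi(u)$. If also $\Psi(u)\le e^{cN}$, then with $\delta=C\Delta_-(u)/u$,*

$$F(u-\delta)-Ce^{-cN}\le\frac{F'(u)}{\lambda(u)}\le F(u+\delta)+Ce^{-cN}. \tag{9}$$

*Proof.* We use (5) with $w=u$. Put $Y=|S|+\|Q\|$, and call $(g,S,Q)$ good if $|g|\le u$ and $Y\le\eta u$. Here $\eta<1$ is a small constant chosen below.

We have $\mathbb EY\le C\sqrt N$, so the bad event has probability at most $Ce^{-cu^2}$. Also $|J|\le u^je^{NY/u}$, so (2) gives $\mathbb EJ^2\le e^{o(N)}H_j(u)^2$. By Cauchy–Schwarz, the bad event contributes at most $Ce^{-cu^2}$ to $\mathbb E|J|/H_j(u)$. On the good event $J>0$. This proves the first assertion. It also shows that (5) is, up to $Ce^{-cu^2}$, an average of $\mathbb P(\max\tilde\phi\le u\mid x,g,S,Q)$ over good values.

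Fix such values. We split $K-x$ at the radii

$$t_0=e^{c_0a^2},\qquad t_1=\sqrt{2-\varepsilon}\,R .$$

*Near zone, $|y|\le t_0$.* We have $1-k\ge c(\rho\wedge1)$ and $|k_1-k|+\rho k_2\le C(\rho\wedge1)$. Since $\langle g,y\rangle\le0$, a small enough $\eta$ gives

$$L_y\le u-\eta u(\rho\wedge1)\qquad\text{on }K-x .$$

Dudley's bound for $\phi$, followed by Jensen's inequality, gives

$$\mathbb E\sup_{\rho\le1}\|\nabla^2\hat\phi\|\le C\sqrt N,\qquad \mathbb E\sup_{|y|\le t_0}\hat\phi\le C\sqrt{N\log(2+t_0)} .$$

Both are below $\eta u/2$ when $c_0$ is small and $a_0$ is large. Thus, with probability $1-Ce^{-cu^2}$, we have $\hat\phi\le\eta u(\rho\wedge1)$, and hence $\tilde\phi\le u$, throughout the near zone.

*Middle zone, $t_0<|y|\le t_1$.* Put $\bar k(\rho)=k((1-\varepsilon/2)\rho)$. The mixture representation gives $k_n(\rho)\le C\rho^{-n}\bar k(\rho)$ for $n\le4$. Hence, for $\rho\ge1$,

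$$|L_y|+|\nabla L_y|+\|\nabla^2L_y\|\le C\bar k(\rho)\,(|w|+|g|+Y). \tag{10}$$

When the arguments of $L$ have their unconditioned law, $L_y$ and its first two derivatives in unit directions likewise have standard deviation at most $C\bar k(\rho)$. Let $\beta=C\bar k(t_0^2/2)$. The decay assumption in (K) gives $\beta=o(a^{-2})$, so $\beta u^2=o(N)$.

At a point of the middle zone, the vector $(\tilde\phi,\nabla\tilde\phi)$ has mean of norm at most $\beta u$ and covariance between $(1-\beta^2)I$ and $I$. Its density at $z=(s,n)$, where $s\ge u$, is therefore at most

$$e^{o(N)}(2\pi)^{-(N+1)/2}e^{-(1-2\beta)|z|^2/2}.$$

In the original field, $\nabla^2\phi+\phi I$ is independent of $(\phi,\nabla\phi)$. The corresponding cross-covariances for $\tilde\phi$ are thus the negatives of those of $L$. It follows that, given $z$, the matrix $\nabla^2\tilde\phi+sI$ has mean of norm at most $C\beta|z|$, and covariance dominated by that of $Q-SI$. On a face of dimension $i$, the conditional mean of the absolute Hessian determinant is then at most

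$$s^i\,\mathbb E\exp\big(N(C\beta|z|+Y)/u\big)\le s^ie^{C\beta|z|^2+o(N)}.$$

Call a point a *peak* if the field there is at least $u$ and its gradient lies in the normal cone. Apply Kac–Rice on each face, integrating the last two bounds over $s\ge u$ and over $n$ in the normal cone. The expected number of peaks of $\tilde\phi$ in the middle zone is at most

$$e(x):=Ce^{o(N)}\,\Omega\,\pi_u(B(x,t_1)),\qquad \Omega=\varphi(u)W(u)/u. \tag{11}$$

The same computation with $\beta=0$ bounds the expected number of peaks of the unconditioned field in $B(x,t_1)$.

*Averaging over $x$.* By (2) and (3), $\nu_u\le e^{o(N)}\pi_u$ and $\Omega\le2e^{o(N)}\Psi(u)$. Let $x,x'$ be independent with law $\pi_u$. By (6) and (7), the point $x+g/u$ has density at most $1/\operatorname{vol}(B_{R'})$, where $R'=\Omega^{1/N}R$. Given $x$, this point lies within distance 1 of $x$ with probability at least $1/2$. The Riesz rearrangement inequality and the bathtub principle [20] give

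$$\mathbb P(|x-x'|\le t_1)\le4\,\mathbb P(|U-U'|\le t_1+2),$$

where $U,U'$ are independent and uniform in $B_{R'}$. Concentration in the ball gives

$$\mathbb P\big(|U-U'|^2\le(2-\varepsilon/4)R'^2\big)\le Ce^{-c_1N}.$$

Choose $c_2\in(0,c_1/2]$ small enough that $(t_1+2)^2\le(2-\varepsilon/4)e^{-2c_2}R^2$ for all large $R$. Our hypothesis, with $c$ small, ensures $\Omega\le e^{c_2N}$. If $\Omega\ge e^{-c_2N}$, the last two displays give

$$\Omega\,\mathbb P(|x-x'|\le t_1)\le Ce^{-c_2N}.$$

For smaller $\Omega$ this is trivial. Hence $\int e(x)\,\nu_u(dx)\le Ce^{-cN}$.

*Far zone, $|y|>t_1$.* Build an unconditioned field $\phi$ from the same residual $\hat\phi$ and fresh arguments of $L$. By (10), with probability $1-Ce^{-cu^2}$ we have $|\tilde\phi-\phi|\le\delta$ throughout the far zone.

Outside the exceptional events, we now have two implications.

- If $\max\tilde\phi>u$, then either $\tilde\phi$ has a peak in the middle zone or $\max\phi>u-\delta$.
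- If $\max\tilde\phi\le u$, then either $\phi$ has a peak in $B(x,t_1)$ or $\max\phi\le u+\delta$.

So the conditional probability of $\{\max\tilde\phi\le u\}$ lies between $F(u-\delta)$ and $F(u+\delta)$, up to $e(x)+Ce^{-cu^2}$. Averaging proves (9). ∎

### 3.2 Validity on all convex domains

Without its error terms, (9) would read $F'=\lambda F$, whose solution is $e^{-\Psi}$. We now quantify this and show that the correlation term is needed.

**Theorem 1.** *Assume (K) and fix $\varepsilon\in(0,1)$. There are constants $a_0,N_0,C,c>0$ such that the following holds for $N\ge N_0$ and $u\ge a_0\sqrt N$.*

*(a) For every nonempty compact convex $K\subset\mathbb R^N$,*

$$\left|\frac{\mathbb P(M\ge u)}{1-e^{-\Psi(u)}}-1\right|\le C\sqrt{\Delta_-(u)}+Ce^{-cN}. \tag{12}$$

*(b) If $\Psi(u)=1$, then $-C(1+\Delta_-(u))/u\le\mathbb EM-u\le C/u$.*

*(c) For the ball with $\Psi(u)=1$, we have $\mathbb EM-u\le(C-\Delta_+(u)/8)/u$. Moreover, along any sequence with $N\to\infty$ and $\liminf\Delta_+(u)>0$, there are balls for which the left side of (12) stays bounded away from zero.*

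*Proof.* Enlarging $a_0$, we may use Proposition 1 at all levels above $u/2$. For $w\in[u,2u]$ we have $\Delta_-(w)\le4\Delta_-(u)$, so a single $\delta=C\Delta_-(u)/u$ serves on this interval.

(a) Put $\tau=\sqrt{\Delta_-(u)}+e^{-cN}$ and $A=\log(1/\tau)$. The ratio in (12) is bounded, because $\mathbb P(M\ge u)\le\min(1,2\Psi(u))$. We may therefore assume that $\tau$ is small.

Suppose first that $\Psi(u)\le A$. For $w\in[u,2u]$, the bound $F'\le2\lambda$ and (3) give

$$F(w+\delta)-F(w-\delta)\le C\Delta_-(u)A\le C\tau .$$

By (9), $|F'-\lambda F|\le C\tau\lambda$ on $[u,2u]$. Beyond $2u$ we have $|F'-\lambda F|\le2\lambda$, while $\Psi(2u)\le e^{-u^2/2}\Psi(u)$. Integrating $(Fe^\Psi)'=e^\Psi(F'-\lambda F)$ over $[u,\infty)$ yields

$$|1-F(u)e^{\Psi(u)}|\le C\tau\,(e^{\Psi(u)}-1),$$

which is (12).

If $\Psi(u)>A$, shrink $K$ towards one of its points until $\Psi(u)=A$. This increases $F$, so the original domain satisfies $F(u)\le e^{-A}+C\tau\le C\tau$. Again (12) follows.

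(b) The upper bound follows from

$$\mathbb P(M\ge u+t)\le2e^{-ut/2},\qquad t\ge0. \tag{13}$$

Integrating the lower bound in (9) against $\lambda$ over $[u,2u]$ gives

$$1-F(u)\ge(1-e^{-u^2/2})F(u-\delta)-Ce^{-cN}.$$

Thus $F(u-\delta)\le0.6$, whereas $F(u+6/u)\ge0.9$ by (13). Since $M$ is a convex function of the field, $F$ is log-concave by Prékopa's theorem. Consequently $F(u-\delta-t(\delta+6/u))\le(2/3)^t$ for $t\ge0$, and the lower bound follows by integration.

(c) Let $K$ be the centred ball of radius $\varrho$ with $\Psi(u)=A$, where $A\ge1$ is fixed. The top term of $\Psi$ and (2) give

$$A\ge(\varrho/R)^N(1-4/a^2)^{N/2}. \tag{14}$$

Hence $\varrho^2\le(1+\varepsilon)R^2$ for large $N$. Put

$$b=\sqrt{k(\varrho^2)},\qquad f(x)=b^{-1}\,\mathbb Ee^{-\Lambda(|x|^2+\varrho^2)/2}.$$

Then $f\ge b$ on $K$, and $u^2b^2\ge\Delta_+(u)$.

The kernel $e^{-\Lambda|x-x'|^2/2}-e^{-\Lambda|x|^2/2}e^{-\Lambda|x'|^2/2}$ is positive semidefinite. By Cauchy–Schwarz in $\Lambda$, so is $k(|x-x'|^2/2)-f(x)f(x')$. We can therefore write $\phi=Zf+\phi'$, with $Z$ standard normal and independent of $\phi'$. Raising $Z$ by $t$ raises $M$ by at least $tb$. Shifting $Z$, and applying Jensen's inequality and Cauchy–Schwarz respectively, we get for $m,t>0$

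$$\log\mathbb Ee^{mM}\ge m\,\mathbb EM+\tfrac12m^2b^2,\qquad F(u)\ge e^{-t^2}F(u+tb)^2 .$$

For $A=1$ and $m=u/4$, (13) gives $\mathbb Ee^{m(M-u)}\le3$. The first inequality then proves the claim about $\mathbb EM$.

For the other claim, take $tb=2\log(4A)/u$, so that $F(u+tb)\ge1/2$. Then

$$F(u)\ge\tfrac14\exp\big(-4\log^2(4A)/\Delta_+(u)\big).$$

For a large fixed $A$ this exceeds $2e^{-A}$, which is twice the predicted value. ∎

### 3.3 Comparison with a linear field

At lower levels the estimates of Section 3.1 are too crude. We replace them by a two-level form of Guerra's bound [17]. Write $\mathcal E_mX=m^{-1}\log\mathbb Ee^{mX}$ and $\mathcal E_0X=\mathbb EX$. Let $Z,Z'$ be independent standard normal vectors in $\mathbb R^N$. A prime on $\mathcal E$ or $\mathbb E$ means that only $Z'$ is averaged.

**Lemma 1.** *Let $f$ be a continuous centred GRF on a compact set $T\subset\mathbb R^N$, with variance at most 1. Suppose that, for some $s_0,s_1,b\ge0$ and with $\rho'=|y-y'|^2/2$,*

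$$D(y,y'):=\tfrac12\mathbb E(f(y)-f(y'))^2\le\min\{(s_0+s_1)\rho',\ s_0\rho'+b\}.$$

*Let $q$ be continuous, let $0\le m_0\le m_1$, and put*

$$f_0(y)=\langle y,\sqrt{s_0}Z+\sqrt{s_1}Z'\rangle-\tfrac12(m_0s_0+m_1s_1)|y|^2 .$$

*Then*

$$\mathcal E_{m_0}\max_T(q+f)\le\mathcal E_{m_0}\mathcal E'_{m_1}\max_T(q+f_0)+\tfrac12\big(m_0+(m_1-m_0)b\big).$$

*Proof.* We may take $T$ finite. For $\tau>m_1$, let $P(t)=\mathcal E_{m_0}\mathcal E'_{m_1}\,\tau^{-1}\log\sum_ye^{\tau\mathcal H_t(y)}$, where

$$\mathcal H_t=q+\sqrt t f+\sqrt{1-t}\,\langle y,\sqrt{s_0}Z+\sqrt{s_1}Z'\rangle-\tfrac{1-t}2(m_0s_0+m_1s_1)|y|^2 .$$

The normalised exponential weights in these nested averages define a law for $(f,Z)$, then for $Z'$, and then for a point $X\in T$. Let $X^0$ be a conditionally independent copy of $X$ given $(f,Z)$, and let $X^1$ be one given $(f,Z,Z')$.

By Gaussian integration by parts, a covariance that changes at rate $\dot C$ in the outer average contributes

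$$\tfrac12\mathbb E\big[\tau\dot C(X,X)-(\tau-m_1)\dot C(X,X^1)-(m_1-m_0)\dot C(X,X^0)\big]$$

to $P'(t)$. In the inner average the last term is absent. Summing the contributions, the terms in $\mathbb E|X|^2$ cancel. With $\rho^i=|X-X^i|^2/2$, we obtain

$$\begin{aligned}2P'(t)={}&m_0\,\mathbb E\big[(\operatorname{Var}f)(X)\big]+(m_1-m_0)\,\mathbb E[D(X,X^0)-s_0\rho^0]\\&+(\tau-m_1)\,\mathbb E[D(X,X^1)-(s_0+s_1)\rho^1].\end{aligned}$$

This is at most $m_0+(m_1-m_0)b$. Integrate over $t$ and let $\tau\to\infty$. ∎

Take $f=\phi$, $m_0=m_1=m$, $s_0=1$ and $s_1=b=0$. Then (6) gives

$$\mathbb Ee^{mM}\le e^{m^2/2}W(m)=\int e^{mw}\lambda(w)\,dw. \tag{15}$$

So the heuristic bounds the Laplace transform of $M$ from above in every dimension. The inequality in (15) is also a case of Mourtada's contraction principle for the Wills functional [21].

### 3.4 An entropy criterion for each domain

Now let $k(\rho)=e^{-\rho}$. Let $K=K_N$ be any nonempty compact convex sets, and suppose that $u/\sqrt N\to a\in(2,\infty)$. In this section asymptotic notation refers to $N\to\infty$.

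Let $d=mW'(m)/W(m)$ be the mean face dimension under $\pi_m$. The function $m+d/m$ has derivative at least $1-N/m^2$, and it is at most $2\sqrt N$ at $m=\sqrt N$. Hence there is a unique $m>\sqrt N$ with

$$u=m+d/m .$$

Moreover, $m/\sqrt N$ stays in a compact subset of $(1,\infty)$. Let $\Xi$ have density (6), let $Z$ be an independent standard normal vector, and put $\Xi_r=\sqrt r\,\Xi+\sqrt{1-r}\,Z$. With $h$ denoting differential entropy, define

$$G(r)=h(\Xi)-h(\Xi_r)-\tfrac12(1-r)mu-\tfrac12m^2r\log r,\qquad0\le r\le1 .$$

**Theorem 2.** *For the squared exponential kernel and $u/\sqrt N\to a\in(2,\infty)$:*

*(a) If $\limsup N^{-1}\max_{0\le r\le r_1}G(r)<0$ for every $r_1<1$, then $\mathbb P(M\ge u)/\Psi(u)\to1$.*

*(b) If $\liminf N^{-1}G(r)>0$ for some $r\in(0,1)$, then $\mathbb P(M\ge u)\le e^{-cN}\Psi(u)$ for some $c>0$ and all large $N$.*

*Proof.* We use two published concentration results. The face dimension under $\pi_m$ has variance at most $4N$ [22]. If $X\in\mathbb R^N$ has a log-concave density $p_X$, then [23]

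$$\mathbb E\exp\big(s[\log p_X(X)+h(X)]\big)\le e^{Ns^2},\qquad|s|\le\tfrac12. \tag{16}$$

Let $p_r$ be the density of $\Xi_r$, which is log-concave. Put $\ell=\log((2\pi)^{N/2}W(m)p_r)$ and $b_r=1-r+r\log r$. Since $\mathbb E|g|^2=N-d$, we have

$$\mathbb E\ell(\Xi_r)=h(\Xi)-h(\Xi_r)-\tfrac{N-d}2,\qquad G(r)=h(\Xi)-h(\Xi_r)-\tfrac{(1-r)d}2-\tfrac{m^2b_r}2. \tag{17}$$

In particular, $G(0)=\log W(m)+m^2/2-mu$. We will also use the tangent bound $1-e^{-\rho}\le b_r+r\rho$.

*Step 1: the size of $\Psi$.* Let $w\in[u,u+1]$. Shifting the contour in $H_j(w)=\int(w+iz)^j\varphi(z)\,dz$ gives

$$H_j(w)\le e^{(w-m)^2/2}\int|m+iz|^j\varphi(z)\,dz\le Cm^je^{(w-m)^2/2}.$$

Conversely, (2) gives

$$\log H_j(w)\ge\int_0^j\log m_t\,dt=j\log m_j+\tfrac12(w-m_j)^2 .$$

If $|j-d|\le3\sqrt N$, then $m_j=m+O(1)$. These $j$ carry at least half the mass of $\pi_m$. Therefore

$$\Psi(u)=e^{G(0)+o(N)},\qquad\nu_w\le e^{o(N)}\pi_m. \tag{18}$$

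*Step 2: a Gaussian integral.* For $\theta\ge0$ put $\alpha=1+\theta(1-r)$ and

$$I_\theta(\zeta)=\mathbb E'\exp\Big((1+\theta)m\max_{y\in K}\big[\langle y,\sqrt r\zeta+\sqrt{1-r}Z'\rangle-\tfrac{\alpha m}2|y|^2\big]\Big).$$

Substitute $\sqrt r\zeta+\sqrt{1-r}Z'=\alpha\xi$. The maximum equals $\frac\alpha{2m}(|\xi|^2-\operatorname{dist}(\xi,mK)^2)$, and

$$\alpha(1+\theta)|\xi|^2-\frac{|\alpha\xi-\sqrt r\zeta|^2}{1-r}=(1+\theta)|\zeta|^2-\frac{\alpha|\zeta-\sqrt r\xi|^2}{1-r}.$$

Comparing with the joint density of $(\Xi,\Xi_r)$, we find

$$I_\theta(\zeta)=e^{(1+\theta)|\zeta|^2/2+\ell(\zeta)}\,\mathbb E[e^{U_\theta}\mid\Xi_r=\zeta], \tag{19}$$

where

$$U_\theta=N\log\alpha-\tfrac{\alpha-1}2|Z|^2-\tfrac{\alpha(1+\theta)-1}2|g|^2 .$$

*Step 3: proof of (b).* Apply Lemma 1 to $\phi$ with $m_0=m$, $m_1=(1+\theta)m$, $s_0=r$, $s_1=1-r$ and $b=b_r$. Using (19) and then Jensen's inequality, with $\zeta$ standard normal,

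$$e^{-m^2(1+\theta b_r)/2}\,\mathbb Ee^{mM}\le\mathbb E\,I_\theta(\zeta)^{1/(1+\theta)}\le W(m)\big(\mathbb Ee^{U_\theta-\theta\ell(\Xi_r)}\big)^{1/(1+\theta)}.$$

By (17),

$$\mathbb E[U_\theta-\theta\ell(\Xi_r)]=-\theta\big(G(r)+\tfrac12m^2b_r\big)+O(\theta^2N).$$

Each of $|Z|^2/2$, $|g|^2/2$ and $\ell(\Xi_r)$ is, up to sign and an additive constant, a log-density to which (16) applies. For small $\theta$, Hölder's inequality therefore gives

$$\log\mathbb Ee^{m(M-u)}\le G(0)-\frac\theta{1+\theta}G(r)+C\theta^2N. \tag{20}$$

Take $\theta$ small and fixed. Markov's inequality and (18) prove (b).

*Step 4: removing the determinant.* Let $w\ge u$ and $\eta=(a-2)/4$. Put

$$X=\sum_i\log\max\{|w-\sigma_i|,\eta\sqrt N\},$$

where the $\sigma_i$ are the eigenvalues of $Q|_T$. By the Hoffman–Wielandt inequality, $X$ is $\eta^{-1}$-Lipschitz in the Hilbert–Schmidt norm. Hence $\mathbb Ee^{2X}\le Ce^{2\mathbb EX}$.

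We have $|J|\le e^X$ always, and $J=e^X$ with probability $1-o(1)$. It follows that $H_j(w)=\mathbb EJ\ge\frac12e^{\mathbb EX}$, and so $\mathbb EJ^2\le CH_j(w)^2$. By (5), $F'\le C\lambda$ on $[u,\infty)$ and

$$|F'(w)/\lambda(w)-1|^2\le C\int\mathbb P(\max_K\tilde\phi>w)\,\nu_w(dx).$$

For our kernel, $\tilde\phi(x+y)=e^{-\rho}(w+\langle g,y\rangle+\psi(y))$. Here $\psi$ is independent of $(x,g)$ and has covariance $e^{\langle y,y'\rangle}-1-\langle y,y'\rangle$. The event $\{\max\tilde\phi>w\}$ shrinks as $w$ grows, and $\Psi(u+1)=o(\Psi(u))$. By (18), part (a) will follow from

$$\mathbb P(\max_K\tilde\phi>u)\le e^{-cN}\qquad\text{when }w=u\text{ and }x\sim\pi_m. \tag{21}$$

*Step 5: proof of (21).* Each assertion below holds outside an event of probability $e^{-cN}$. On any fixed ball, the first three derivatives of $\psi$ have norm at most $C\sqrt N$. Also $|g|\le2\sqrt N$ and $\|Q\|\le(2+\eta)\sqrt N$.

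For $|y|\le t_0$, with $t_0$ a small constant,

$$\psi(y)\le\rho\|Q\|+C\sqrt N|y|^3\le u(e^\rho-1).$$

Since $\langle g,y\rangle\le0$, we have $\tilde\phi\le u$ there.

For $|y|\ge t_1$, the coupling of Section 3.1 gives $\tilde\phi\le\phi+\eta'\sqrt N$, where $\eta'\to0$ as the constant $t_1$ grows. By (15),

$$\mathbb P(M\ge u-\eta'\sqrt N)\le e^{G(0)+\eta'm\sqrt N}.$$

This is exponentially small for large $t_1$, by the hypothesis at $r=0$.

It remains to treat $t_0\le|y|\le t_1$. Fix a shell $T=\{y\in K-x:|y|^2=2\rho\}$ in this range, put $r=e^{-\rho}$, and let $M_r=\max_{y\in T}\tilde\phi(x+y)-u$. Empty shells may be ignored. On $T$ the field $f=r\psi$ has $D(y,y')=1-e^{-\rho'}-r^2\rho'$. Conditionally on $\Xi$, Lemma 1 applies with

$$q(y)=r\langle g,y\rangle,\quad m_0=0,\quad m_1=m,\quad s_0=r-r^2,\quad s_1=1-r,\quad b=b_r .$$

On the shell, $-\frac{m(1-r)}2|y|^2=-\frac m2|y|^2+mr\rho$. After this substitution, enlarge $T$ to $K-x$. Then use (19) for that body, with $\theta=0$ and $\zeta=\sqrt r g+\sqrt{1-r}Z$. Since $\zeta+\sqrt r\,mx=\Xi_r$, we obtain

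$$m\,\mathbb E[M_r\mid\Xi]\le\tfrac r2|g|^2+\tfrac{1-r}2N+\mathbb E[\ell(\Xi_r)\mid\Xi]+m^2r\rho+\tfrac12m^2b_r-(1-r)mu .$$

By (17), the right side has mean exactly $G(r)$. By (16) and conditional Jensen, its deviations of order $N$ have exponentially small probability. Gaussian concentration given $\Xi$ now yields $M_r\le-c_1\sqrt N$, with $c_1>0$ uniform over the shells considered.

Apply this on a sufficiently fine finite mesh of radii. By convexity, every remaining $y\in K-x$ can be shrunk to the preceding shell of the mesh. This changes $\tilde\phi$ by less than $c_1\sqrt N$. We have proved (21), and with it (a). ∎

## 4 Consequences for standard landscapes

### 4.1 The depth at which the heuristic becomes valid

Take the squared exponential kernel and

$$u^2/N=\log\log N+\log\log\log N+1+s,$$

with $s$ fixed. By (8), $R^2\sim e^s\log N$, so $\Delta_\pm=N^{1-(1\pm\varepsilon)e^s+o(1)}$. At higher levels we can use $\Delta_-\le NR^2e^{-(1-\varepsilon)R^2}$. Theorem 1 gives the following.

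**Corollary 1.** *For the squared exponential kernel and $s>0$, the relative error in (1) tends to zero uniformly over all compact convex domains and all levels above $u$. For $s<0$, it fails to tend to zero at level $u$ on suitable balls.*

The same calculation locates the transition at $u^2\sim2N\log\log N$ for Matérn kernels of order above 4. For rational quadratic kernels with $k(\rho)\asymp\rho^{-\alpha}$, it lies at $u^2\sim\alpha^{-1}N\log N$.

### 4.2 A formula for the expected minimum

Let $u_*>2\sqrt N$ denote the solution of $\Psi(u_*)=1$, when there is one. The convention $\Psi=1/2$ of [2] changes it by $O(1/u_*)$.

**Corollary 2.** *Assume (K), $N\to\infty$, and $\Delta_-(u_*)\to0$ for some $\varepsilon\in(0,1)$. Then $u_*(M-u_*)$ converges to a standard Gumbel variable, and*

$$\mathbb E\min_K\phi=-u_*-\frac{\gamma_{\rm E}+o(1)}{u_*}, \tag{22}$$

*where $\gamma_{\rm E}$ is Euler's constant. For the squared exponential kernel, the hypothesis holds whenever $K$ has at least the volume of a ball of radius $\sqrt{(1+\varepsilon')\log N}$, for a fixed $\varepsilon'>0$.*

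*Proof.* The hypothesis forces $u_*/\sqrt N\to\infty$. By (3), $\Psi(u_*+t/u_*)\to e^{-t}$. Theorem 1(a), used with $\varepsilon/2$, gives the Gumbel limit. The tail bounds in the proof of Theorem 1(b) give convergence of the mean.

For the last assertion, (14) holds for any $K$, with $A=\Psi(u)$ and $\varrho$ the radius of the ball of equal volume. It shows that $u_*$ exists, that $u_*/\sqrt N\to\infty$, and that $R(u_*)^2\ge(1-o(1))\varrho^2$. Now use $\Delta_-\le NR^2e^{-(1-\varepsilon)R^2}$ with $\varepsilon$ small. ∎

For example, let $K=[0,L]^N$ with $L$ fixed, and put $l=L/\sqrt{2\pi}$. Then $v_j=\binom Njl^j$, and the Hermite sum has a closed form. For the squared exponential kernel, (22) holds with $u_*$ replaced by the largest root of

$$l^N H_N(u+1/l)\,\varphi(u)=u .$$

This root is asymptotic to $\sqrt{N\log N}$. By comparison, one optimal gradient step gains $\sqrt{N/e}$ [2].

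### 4.3 Domains of bounded diameter

**Corollary 3.** *For the squared exponential kernel, suppose that the domains have bounded diameter and $u_*/\sqrt N\to a\in(2,\infty)$. Then $\mathbb EM\le u_*-c\sqrt N$ for some $c>0$ and all large $N$.*

*Proof.* At $u=u_*$, (18) gives $G(0)=o(N)$. The covariance of $\Xi$ has trace at most $CN$, so the Gaussian maximum entropy bound gives $h(\Xi_r)\le h(Z)+CrN$. Hence

$$G(r)\ge\tfrac12Nr\log(1/r)-CrN-o(N),$$

which is at least $cN$ for a small fixed $r$. Apply (20) and Jensen's inequality. ∎

Thus every such domain has a bias of order $\sqrt N$. By Theorem 1(b), its coefficient is doubly exponentially small in $a^2$ for large $a$, so it would be hard to detect in a simulation.

## 5 Conclusion

In this work we examined the Euler characteristic estimate of the global minimum on convex domains of growing dimension. Section 3.2 showed that, for kernels satisfying (K) and depths above a large multiple of $\sqrt N$, its worst-case error is governed by a single long-range correlation, and that balls essentially attain it. Section 3.4 showed that, for the squared exponential kernel and depths $a\sqrt N$ with $a>2$, an entropy inequality separates asymptotic exactness from exponential failure. Section 4 turned these results into a sharp transition depth and a formula for the expected minimum on large domains.

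The borderline cases of Theorem 2 remain open. So do depths at or below $2\sqrt N$, where $\Psi$ can change sign and where we have proved only the bound (15). The unit ball considered in [2] lies in that range. The value $-\sqrt N$ proposed there is correct to leading order, by the Sudakov–Fernique inequality and the replica symmetric case of [12]. It would be interesting to know whether the entropy criterion extends to these depths.
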